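# Borders of Theories of Episodes: Quasi-Polynomial without Repetition, Intractable with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** For frequent sets, the border of a theory can be found in time quasi-polynomial in its size. We determine whether the same holds for episodes, that is, partially ordered collections of events, when the set of event types is part of the input. If each type is used at most once in an episode, we give an algorithm that finds the border of any monotone selection predicate in time $s^{O(\log s)}$ with polynomially many evaluations of the predicate. Here $s$ is the number of types plus the size of the border. If a type may be used twice, checking that a border is complete is coNP-complete. Moreover, unless P = NP, neither the maximal frequent nor the minimal infrequent episodes can be found in time polynomial in the data and the entire border. This holds even for event sequences in which no window contains a type more than twice, so that frequencies are easy to compute. We find the same threshold for computing the border for labeled trees.

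**Keywords:** theory of knowledge discovery, episodes, borders, dualization, tree patterns, hypergraph transversals

## 1. Introduction

Many tasks in knowledge discovery ask for all patterns of a language that satisfy a monotone selection predicate. This collection, the theory, is described by its border: the most specific patterns inside it and the most general patterns outside it. Mannila and Toivonen (1997) showed that an algorithm that sees the data only through the predicate must evaluate the whole border. For languages isomorphic to a powerset, they related the two halves of the border by hypergraph transversals.

With the algorithm of Fredman and Khachiyan (1996), this relation gives a converse to the lower bound: the border can be found in time quasi-polynomial in its size (Bioch and Ibaraki, 1995; Gunopulos et al., 2003). For sets, then, the size of the border determines the cost of discovery up to a quasi-polynomial.

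The framework was intended for more than sets. One of its principal examples is the language of episodes (Mannila et al., 1997), which is not isomorphic to a powerset. In this paper we ask whether the border determines the cost of discovery there too. The answer depends on how often an event type may be repeated.

1. With at most one event of each type, and arbitrary partial orders, the border can be found in quasi-polynomial time (Theorem 2). This follows from a general result for a class of closure systems (Theorem 1).
2. With two events of each type, a quasi-polynomial algorithm for either half of the border would put all of NP in quasi-polynomial time (Theorem 4). This holds for the ordinary frequency predicate on an event sequence, with an unbounded number of types.
3. For labeled trees, the problem of finding the border has the same threshold (Corollary 3 and Theorem 5).

The intuition is as follows. Suppose a maximal interesting pattern has not yet been found. Without repetitions, either it can be obtained by a majority vote among known patterns, or logarithmically many of its fragments distinguish it from all of them. The fragments can be guessed, and there is only one way to join them. With repetitions, one must also decide which events of two fragments are the same. These decisions can encode a satisfiability problem, while all the wrong decisions together contribute only polynomially many patterns to the border.

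Earlier positive results beyond powersets cover certain products of partial orders (Elbassioni, 2009), languages with suitable embeddings into sets (Nourine and Petit, 2012), and distributive lattices (Elbassioni, 2022). Theorem 1 includes distributive lattices. Episodes without repetitions have been mined by levelwise methods (Achar et al., 2012), whose cost is at least the size of the whole theory.

Earlier negative results are of two kinds. Dualization is hard when an arbitrary lattice is part of the input (Babin and Kuznetsov, 2017; Defrain and Nourine, 2020). Listing maximal frequent sets or subgraphs is hard when time is measured against the data and the maximal patterns alone (Boros et al., 2003; Kimelfeld and Kolaitis, 2014). Our lower bounds concern standard pattern languages, and they allow time polynomial in both halves of the border.

The paper is organized as follows. Section 2 presents the algorithm, and Section 3 applies it. Section 4 shows that an interpolation problem for episodes is hard. Section 5 turns this problem into event sequences, and Section 6 derives the lower bounds. Section 7 lists open problems.

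## 2. The majority algorithm for finding the border

Let $\mathcal L$ be a language with a partial order $\preceq$, and let $\mathbf r$ be a database. A selection predicate $q$ is *monotone* if the theory $\mathcal Th=\{\varphi\in\mathcal L\mid q(\mathbf r,\varphi)\}$ is closed downwards. The *positive border* $\mathcal Bd^+$ consists of the maximal members of $\mathcal Th$. The *negative border* $\mathcal Bd^-$ consists of the minimal members of $\mathcal L\setminus\mathcal Th$. Their union is $\mathcal Bd$. All our theories are finite and every pattern has finitely many generalizations, so either half determines the theory.

Sets $\mathcal P,\mathcal N\subseteq\mathcal L$ are *consistent* if $N\not\preceq P$ for all $N\in\mathcal N$ and $P\in\mathcal P$. A *gap* is a pattern of $\mathcal L$ that lies below no member of $\mathcal P$ and above no member of $\mathcal N$. If $\mathcal P\subseteq\mathcal Bd^+$ and $\mathcal N\subseteq\mathcal Bd^-$, then both inclusions are equalities exactly when there is no gap.

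In this section $\mathcal L$ is a nonempty family of subsets of a set $R$ of $n\ge1$ *atoms*. It is ordered by inclusion and closed under intersection. The closure $\mathrm{cl}(X)$ is the least member of $\mathcal L$ containing $X$, and it is undefined if no member contains $X$. We assume that $\mathrm{cl}$ can be computed in time polynomial in $n$.

Let $w\ge1$. We call $\mathcal L$ *$w$-local* if for every $T\in\mathcal L$ and $v\in R\setminus T$ there is a set $W\subseteq T$ with $|W|\le w$ such that either

- $\mathrm{cl}(W\cup\{v\})$ is undefined, or
- $\mathrm{cl}(W\cup\{v\})$ contains an atom $u\notin T$ with $T\cup\{u\}\in\mathcal L$.

The following algorithm adapts a halving argument known for hypergraphs (Boros and Makino, 2009; Gottlob, 2013).

**Algorithm 1.** The *majority algorithm* for finding a gap.
**Input:** Consistent subsets $\mathcal P,\mathcal N$ of a $w$-local language.
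**Output:** A gap, if there is one.
**Method:**

1. $\mathcal G:=\{W\cup(N\setminus\{u\})\mid W\subseteq R,\ |W|\le w,\ N\in\mathcal N\cup\{\emptyset\},\ u\in R\}$;
2. *for* each union $M$ of at most $\lceil\log_2(|\mathcal P|+1)\rceil$ members of $\mathcal G$ *do*
3. &emsp; $\mathcal P_M:=\{P\in\mathcal P\mid M\subseteq P\}$;
4. &emsp; $K_M:=\{v\in R\mid v$ belongs to more than half of the sets in $\mathcal P_M\}$;
5. &emsp; *if* $K_M$ or $\mathrm{cl}(M)$ is a gap, *then* output it and stop;
6. *od*;
7. output "no gap";

**Lemma 1.** *Algorithm 1 finds a gap whenever one exists.*

**Proof:** Let $T$ be a maximal gap. A member of $\mathcal L$ that properly contains $T$ lies below no member of $\mathcal P$, so it contains a member of $\mathcal N$.

Consider a set $M\subseteq T$. If $\mathcal P_M$ is empty, then $\mathrm{cl}(M)\subseteq T$ is a gap. If $K_M=T$, then $K_M$ is a gap. We show that in every other case some $G\in\mathcal G$ satisfies
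$$G\subseteq T\qquad\text{and}\qquad|\mathcal P_{M\cup G}|\le|\mathcal P_M|/2 .$$

If there is an atom $v\in T\setminus K_M$, take $G=\{v\}$. Otherwise there is an atom $v\in K_M\setminus T$, and locality gives a set $W\subseteq T$.

If $\mathrm{cl}(W\cup\{v\})$ is undefined, take $G=W$. Then no member of $\mathcal P$ contains $G\cup\{v\}$.

Otherwise let $u$ be the atom given by locality. The pattern $T\cup\{u\}$ contains some $N\in\mathcal N$. Take $G=W\cup(N\setminus\{u\})$, which is a subset of $T$. A member of $\mathcal P$ containing $G\cup\{v\}$ would contain $u$, and hence $N$, contrary to consistency.

In both cases every member of $\mathcal P_{M\cup G}$ omits $v$. Since $v\in K_M$, fewer than half of the members of $\mathcal P_M$ do so.

Starting from $M=\emptyset$, this step can be taken at most $\lceil\log_2(|\mathcal P|+1)\rceil$ times before $\mathcal P_M$ is empty. The algorithm tries every set $M$ so obtained. □

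Gaps lead to the border by the method of Bioch and Ibaraki (1995) and Gunopulos et al. (2003).

**Algorithm 2.** Finding the border.
**Input:** A database $\mathbf r$, a $w$-local language $\mathcal L$, and a monotone predicate $q$.
**Output:** $\mathcal Bd^+$ and $\mathcal Bd^-$.
**Method:**

1. $\mathcal P:=\emptyset$; $\mathcal N:=\emptyset$;
2. *while* Algorithm 1 finds a gap $X$ *do*
3. &emsp; *while* some $v\in X$ is such that $X\setminus\{v\}$ is a gap *do* remove $v$ from $X$;
4. &emsp; *if* $q(\mathbf r,X)$ is false *then* add $X$ to $\mathcal N$ *else*
5. &emsp;&emsp; for each $v\in R$ in turn, replace $X$ by $\mathrm{cl}(X\cup\{v\})$ if this is defined and satisfies $q$;
6. &emsp;&emsp; add $X$ to $\mathcal P$;
7. *od*;
8. output $\mathcal P$ and $\mathcal N$;

**Theorem 1.** *For a $w$-local language and a monotone predicate $q$, Algorithm 2 finds the border with at most $|\mathcal Bd^-|+(n+1)|\mathcal Bd^+|$ evaluations of $q$. Apart from these evaluations it takes time $s^{O(w\log s)}$, where $s=n+|\mathcal Bd|$.*

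**Proof:** Let $Y\subsetneq X$ be members of $\mathcal L$. Locality, applied to $Y$ and an atom of $X\setminus Y$, gives $u\in X\setminus Y$ with $Y\cup\{u\}\in\mathcal L$. Repeating this, we see that $Y$ is contained in a member of $\mathcal L$ obtained from $X$ by removing one atom.

Hence, after Step 3, every proper generalization of $X$ lies below a member of $\mathcal P$. So Step 4 adds only members of $\mathcal Bd^-$. By monotonicity, Step 5 ends with a member of $\mathcal Bd^+$. Each pattern added is new, because $X$ was a gap. This gives correctness and the number of evaluations.

Finally, $|\mathcal G|\le(n+1)^{w+1}(|\mathcal N|+1)$, so each call of Algorithm 1 takes time $s^{O(w\log s)}$. □

## 3. Examples

**Example.** The order ideals of a finite partial order form a 1-local language: take $W=\emptyset$, and let $u$ be minimal among the atoms outside $T$ that are at most $v$. This covers sets and distributive lattices.

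We now turn to our main subject. An *episode* over a set $E$ of event types is a finite partial order whose nodes are labeled by types, considered up to isomorphism. We write $\varphi\preceq\theta$ if there is an *embedding* of $\varphi$ in $\theta$, that is, an injection that preserves types and the relation $<$.

A *$c$-episode* has at most $c$ nodes of each type, and 1-episodes are called *injective*. An episode is *strict* if any two nodes of the same type are comparable (Tatti and Cule, 2012). A totally ordered episode is a *word*.

An *event sequence* is a finite collection of typed events with integer times. A *window* consists of the events in an interval $[t,t+win)$, ordered by time, where $t$ is an integer and the width $win$ is given. An episode is *frequent* if it embeds in at least a given positive number of windows.

If $\theta$ is a 2-episode, then $\varphi\preceq\theta$ can be tested in polynomial time. Each node of $\varphi$ has at most two possible images and every constraint involves two nodes, so this is an instance of 2-satisfiability.

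**Example.** It is tempting to treat an injective episode as a set of ordered pairs and to use an algorithm for sets. This can enlarge the border exponentially. Let $\theta$ consist of $k$ disjoint chains $A_i<B_i<C_i$. Let the theory consist of the subepisodes of $\theta$ that omit some relation $A_i<C_i$. Its border has $O(k^2)$ members. But there are at least $2^k$ minimal sets of pairs that generate an episode outside the theory, since each pair $(A_i,C_i)$ can be replaced by $(A_i,B_i)$ and $(B_i,C_i)$.

**Theorem 2.** *For injective episodes over $E$ and any monotone predicate $q$, the border can be found with at most $|\mathcal Bd^-|+(|E|^2+1)|\mathcal Bd^+|$ evaluations of $q$ and additional time $s^{O(\log s)}$, where $s=|E|+|\mathcal Bd|$.*

**Proof:** Let $R=E\times E$, and represent an episode by its relation $\le$. The pair $(A,A)$ records that type $A$ is present. This family is closed under intersection. To compute a closure, add the required loops and take the transitive closure; the result is undefined if antisymmetry fails. By Theorem 1 it suffices to show that the family is 2-local.

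Let $v=(A,B)\notin T$. If $A$ or $B$ is absent from $T$, take $W=\emptyset$ and let $u$ be a missing loop at $A$ or $B$. If $B<A$ in $T$, take $W=\{(B,A)\}$; the closure is then undefined.

It remains to consider incomparable $A$ and $B$. We use a critical pair in the sense of dimension theory (Trotter, 1992). Among the pairs $(A',B')\notin T$ with $A'\le A$ and $B\le B'$, choose one that is extreme with respect to lowering $A'$ and raising $B'$. Then every other pair $(A'',B'')$ with $A''\le A'$ and $B'\le B''$ belongs to $T$, so $T\cup\{(A',B')\}$ is transitive. It is antisymmetric, since $B'\le A'$ would imply $B\le A$. Take $W=\{(A',A),(B,B')\}$ and $u=(A',B')$. □

**Corollary 1.** *For frequent episodes in an event sequence, the border can be found in time quasi-polynomial in the size of the input and the border in each of the following cases:*

1. *The language consists of the injective episodes.*
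2. *The language consists of all episodes, and no window contains a type twice.*

**Proof:** An injective episode can be matched to a window greedily. Process its nodes along a linear extension, and give each node the earliest event of its type that follows the images of its predecessors. The contents of the window change only linearly many times as $t$ varies. Hence frequencies can be computed in polynomial time, and (1) follows from Theorem 2.

In (2), the only further border elements consist of two incomparable nodes of the same frequent type. □

A small amount of repetition can also be handled.

**Corollary 2.** *Suppose that episodes may have at most $c_A\ge1$ nodes of each type $A$, and let $\Delta=\prod_Ac_A!$. The border of any monotone predicate can be found with $(\Delta s)^{O(\log(\Delta s))}$ steps and evaluations, where $s=|E|+|\mathcal Bd|$.*

**Proof:** Replace $A$ by $c_A$ new types, and evaluate an injective episode over the new types by forgetting the distinction. The proper subepisodes and superepisodes of its image are exactly the images of its own proper subepisodes and superepisodes. So it belongs to the new border exactly when its image belongs to the old one. Each episode has at most $\Delta$ preimages, and Theorem 2 applies. □

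**Corollary 3.** *Consider nonempty unrooted trees with distinct node labels from a set $E$, ordered by the subtree relation. The border of any monotone predicate can be found with $s^{O(1)}$ evaluations and additional time $s^{O(\log s)}$, where $s=|E|+|\mathcal Bd|$.*

**Proof:** Run Algorithm 2, removing leaves in Step 3 and adding leaves for as long as possible in Step 5. We need only find gaps.

A minimal gap is either a single node, or has a leaf $B$ with neighbor $A$ whose removal leaves a subtree of some $P\in\mathcal P$. In the latter case the gap is a subtree of the following tree $Z$: delete $B$ from $P$ if it is present, take the component of $A$, and attach $B$ to $A$. We try all single nodes and all such pairs $(Z,A)$.

The subtrees of $Z$ that contain $A$, viewed as sets of edges, are the order ideals of a partial order. Replace each member of $\mathcal P$ containing $A$ by the largest such subtree below it. Replace each member of $\mathcal N$ below $Z$ by the smallest such subtree above it. Discard all other members. The resulting sets are consistent, and their gaps are exactly the original gaps that contain $A$ and lie below $Z$. Algorithm 1 now applies. □

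## 4. Complexity of interpolating between episodes

Lemma 1 joins fragments of an unknown pattern by taking a closure. With repetitions there is no such join: for instance, $ABA$ and $BAB$ are both minimal above $AB$ and $BA$. We show that choosing among the alternatives is hard.

A *blocked pair* $(U,Z)$ consists of the following.

- A word $Z=z_1\cdots z_k$ that contains every type of $E$ once or twice. Its *blocks* $z_g$ use disjoint sets of at most 20 types each.
- An injective episode $U$ that is a disjoint union of chains, each using types from a single block.

An *interpolant* of two blocked pairs over the same $E$ is an episode $T$ such that
$$U_1\preceq T,\qquad U_2\preceq T,\qquad T\preceq Z_1,\qquad T\preceq Z_2 .$$

We use the NP-completeness of the following restriction of satisfiability (Darmann et al., 2018). Each clause has three distinct variables, its literals are all positive or all negative, and each variable occurs at most four times.

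**Theorem 3.** *From such a formula one can construct two blocked pairs in polynomial time with the following properties. If the formula is satisfiable, they have a strict interpolant. If it is not, they have no interpolant. Moreover, the first and last types of $Z_j$ each occur only once in $Z_j$ and are present in $U_j$.*

**Proof:** *Types and chains.* List the positive clauses before the negative ones. Each clause gets seven *main types* of its own:
$$O_1,\ O_2,\ O_3,\ D_1,\ D_2,\ C,\ D_3 .$$
The type $O_i$ represents the occurrence of the $i$th variable of the clause. Order all main types clause by clause, using the displayed order within a positive clause and its reverse within a negative clause. Call this the *global order*.

A positive clause contributes the following chains:
$$\begin{aligned}\text{to }U_1:&\quad D_1,\qquad D_2<C<D_3;\\ \text{to }U_2:&\quad O_1<D_1<C,\qquad O_2<D_2,\qquad O_3<D_3 .\end{aligned}$$
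A negative clause contributes the reversed chains. In addition, for each variable, $U_1$ has a *variable chain* consisting of the types of its occurrences, in the global order.

*Blocks.* The word $Z_2$ has one block for each clause, in clause order. The word $Z_1$ has, in this order:

- a block on $\{D_1,D_2,C,D_3\}$ for each negative clause;
- a block for each variable, on the types of its occurrences;
- a block on $\{D_1,D_2,C,D_3\}$ for each positive clause.

Each block lists its types twice in the global order. We call the two copies *round 0* and *round 1*.

Every chain of $U_1$ or $U_2$ increases in the global order, and none returns to an earlier block of either word. An embedding of $U_i$ in $Z_j$ is therefore a choice of a round for each node, subject only to this condition:

(M) Within a block, rounds do not decrease along a chain.

For a main type $A$, let $x_j(A)$ be the round taken in $Z_j$ by its node in $U_1$. Let $y_j(A)$ be the round taken in $Z_j$ by its node in $U_2$.

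*Pinning rounds.* To force $x_j(A)=0$, insert a new *marker* type immediately after $A$, both in its chain in $U_1$ and in the global order. Put the marker in the same blocks as $A$, and delete its round 1 occurrence from $Z_j$. To force $x_j(A)=1$, insert the marker immediately before $A$ and delete its round 0 occurrence from $Z_j$. The value $y_j(A)$ is pinned in the same way, using $U_2$.

Condition (M) forces the pinned values. Conversely, a choice of rounds for the main types that obeys (M) and the pins extends to the markers: give each marker the rounds of the node for which it was inserted.

For a positive clause we pin the entries shown in brackets in Table 1. For a negative clause we pin the same entries to the complementary values. A clause has 13 markers, so no block has more than 20 types.

*Table 1.* Rounds for a positive clause. Here $v_i$ is the truth value of the $i$th literal, and $\bar v_i=1-v_i$.

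| Type | $x_1$ | $y_1$ | $x_2$ | $y_2$ |
|---|---|---|---|---|
| $O_i$ | $v_i$ | [1] | [0] | $\bar v_i$ |
| $D_1$ | [0] | $\bar v_1$ | [0] | $\bar v_1$ |
| $D_2$ | [0] | [0] | $\bar v_2$ | $\bar v_2$ |
| $D_3$ | $v_3$ | [0] | [1] | $\bar v_3$ |
| $C$, using $v_1=1$ | 0 | 0 | 1 | [1] |
| $C$, using $v_2=1$ | 0 | 1 | 0 | [1] |
| $C$, using $v_3=1$ | 1 | 1 | 1 | [1] |

Finally, add one new type at the beginning of both words and another at the end. Each forms its own block and occurs once in each word. Add both as isolated nodes to $U_1$ and $U_2$.

*An interpolant gives a satisfying assignment.* Let $T$ be an interpolant. Fix embeddings $U_i\to T$ and $T\to Z_j$, and read the rounds from their compositions. The two nodes of a main type $A$ have the same image in $Z_j$ exactly when they have the same image in $T$. Hence
$$x_1(A)=y_1(A)\iff x_2(A)=y_2(A).\tag{1}$$

We claim that every positive clause has an $i$ with $x_1(O_i)=1$. Suppose instead that all three values are 0. The pins and (1) give $y_2(O_i)=1$, and (M) then gives $y_2(D_i)=1$, for all $i$. We apply the pins, (1) and (M) at each $D_i$.

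- At $D_1$ we have $x_2\ne y_2$. So $y_1(D_1)=1$, and hence $y_1(C)=1$.
- At $D_2$ we have $x_1=y_1$. So $x_2(D_2)=1$, and hence $x_2(C)=1$.
- At $D_3$ we have $x_2=y_2$. So $x_1(D_3)=0$, and hence $x_1(C)=0$.

Since $y_2(C)$ is pinned to 1, this contradicts (1) at $C$.

Reversing the chains and complementing the rounds preserves (M) and (1). So every negative clause has an $i$ with $x_1(O_i)=0$.

Make a variable true exactly when one of its positive occurrences has $x_1=1$. This satisfies the positive clauses. In a variable chain the positive occurrences precede the negative ones. By (M), a variable with a negative occurrence having $x_1=0$ is therefore false. Thus the negative clauses are satisfied too.

*A satisfying assignment gives a strict interpolant.* For a positive clause choose the rounds in Table 1, using a row for $C$ that corresponds to a true literal. For a negative clause do the same and complement all entries. In both cases $x_1(O_i)$ is the value of the variable, so (M) holds on the variable chains. For a positive clause, the remaining requirements of (M) are
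$$\begin{gathered}x_j(D_2)\le x_j(C)\le x_j(D_3),\qquad y_j(D_1)\le y_j(C)\qquad(j=1,2),\\ y_2(O_i)\le y_2(D_i)\qquad(i=1,2,3).\end{gathered}$$
Table 1 satisfies all of these, and negative clauses follow by symmetry. Every row also satisfies
$$x_1-y_1=x_2-y_2,\tag{2}$$
and complementation preserves (2).

Map each node of $U_1$ and $U_2$ to the pair of its positions in $Z_1$ and $Z_2$. Let $T$ be the set of these pairs, where one pair precedes another if it is earlier in both words. Then $U_1,U_2\preceq T$. By (2), two pairs of the same type either coincide or differ in both coordinates in the same direction. So $T$ is strict, and its projections to $Z_1$ and $Z_2$ are embeddings. □

## 5. Two theories with computable borders

Hardness of interpolation does not by itself give a lower bound in terms of the border, since the unsuccessful candidates might create an exponentially large border. We now build two theories that differ exactly in the interpolants. We can compute the positive border of the first and the negative border of the second.

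**Lemma 2.** *Let $u$ be a word with distinct types. If $u\not\preceq\varphi$, then $u$ fails to embed in some linear extension of $\varphi$.*

**Proof:** Write $u=A_1\cdots A_r$. For a node $x$, let $\lambda(x)$ be the largest $i$ such that $A_1\cdots A_i$ embeds among the nodes that are at most $x$. Then $\lambda$ is nondecreasing in the order of $\varphi$, and $\lambda(x)<r$. A node of type $A_{i+1}$ cannot have $\lambda(x)=i$, since it would extend the embedded prefix.

Take a linear extension in which $\lambda$ is nondecreasing. If $x_1,\ldots,x_r$ were an occurrence of $u$ in it, induction would give $\lambda(x_i)\ge i$. This is impossible for $i=r$. □

Let $(U,Z)$ be a blocked pair. For an episode $\varphi$, write $\varphi_g$ for its restriction to the types of block $g$. Let $\mathcal W(U,Z)$ consist of all words obtained from $Z$ by replacing one block $z_g$ by a word $y$ such that

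- $y$ uses only types of that block, each at most twice, and
- $U_g\not\preceq y$.

As blocks have bounded size, there are $O(|E|)$ such words. Let $\mathcal A(U,Z)$ be the set of their subepisodes.

**Lemma 3.** *Let $\mathcal A=\mathcal A(U,Z)$, and let $\varphi$ be any episode over $E$.*

(a) *If $U\preceq\varphi$, then $\varphi\notin\mathcal A$.*

(b) *If $\varphi\notin\mathcal A$ and $\varphi\preceq Z$, then $U\preceq\varphi$.*

(c) *If $\varphi\notin\mathcal A$ and $\varphi\not\preceq Z$, then some restriction $\chi$ of $\varphi$ to at most 40 types satisfies $\chi\notin\mathcal A$ and $\chi\not\preceq Z$.*

**Proof:** No word of $\mathcal W(U,Z)$ contains $U$, which gives (a).

Call $\varphi$ *aligned* if it is a 2-episode in which no node precedes a node of an earlier block. All members of $\mathcal A$ and all subepisodes of $Z$ are aligned. A failure of alignment is visible on at most two types. For (b) and (c) we may therefore assume that $\varphi$ is aligned. It then embeds in $Z$, or in a word of $\mathcal W(U,Z)$, exactly when it embeds block by block.

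Call block $g$ *bad* if $\varphi_g\not\preceq z_g$. We claim:

(∗) If $\varphi\notin\mathcal A$ and no block other than $g$ is bad, then $U_g\preceq\varphi_g$.

Otherwise some chain of $U_g$ does not embed in $\varphi_g$, since the chains use disjoint sets of types. Lemma 2 gives a linear extension $y$ of $\varphi_g$ that avoids this chain. Replacing $z_g$ by $y$ shows that $\varphi\in\mathcal A$, a contradiction.

In (b) no block is bad, so (∗) applies to every block and $U\preceq\varphi$.

In (c) some block is bad. If at least two are bad, let $\chi$ be the restriction to two of them; replacing one block cannot accommodate both. If only $g$ is bad, let $\chi=\varphi_g$. It does not embed in $z_g$, and by (∗) it embeds in no permitted replacement of $z_g$. □

From now on, $\mathcal L$ is any one of four languages: all episodes, strict episodes, 2-episodes, or strict 2-episodes. Given two blocked pairs over $E$, write $\mathcal W_j=\mathcal W(U_j,Z_j)$ and $\mathcal A_j=\mathcal A(U_j,Z_j)$. Define
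$$\mathcal S=\mathcal L\cap(\mathcal A_1\cup\mathcal A_2),\qquad \mathcal S'=\mathcal S\cup\{\varphi\in\mathcal L\mid\varphi\preceq Z_1\text{ and }\varphi\preceq Z_2\}.$$
Both sets are closed downwards in $\mathcal L$.

**Lemma 4.** *The set $\mathcal S'\setminus\mathcal S$ consists of the interpolants in $\mathcal L$. The sets $\mathcal Bd^+(\mathcal S)$ and $\mathcal Bd^-(\mathcal S')$ can be computed in time polynomial in $|E|$.*

**Proof:** The first statement follows from Lemma 3(a) and (b). The set $\mathcal Bd^+(\mathcal S)$ consists of the maximal words in $\mathcal W_1\cup\mathcal W_2$.

Call an episode *simple* if it has one of these forms:

1. it has three nodes, all of the same type;
2. it is a 2-episode on at most 80 types;
3. it is obtained from an episode of form 2 and one of $U_1,U_2$, by identifying some nodes of the former with nodes of the same type in the latter and taking the transitive closure.

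There are $|E|^{O(1)}$ simple episodes, and they can be listed in polynomial time. We show that every $\varphi\in\mathcal L\setminus\mathcal S'$ has a simple subepisode in $\mathcal L\setminus\mathcal S'$.

If $\varphi$ has three nodes of one type, take these nodes with their induced order. Otherwise, note that $\varphi$ belongs to neither $\mathcal A_j$ and fails to embed in at least one $Z_j$. For each $j$ with $\varphi\not\preceq Z_j$, choose at most 40 types by Lemma 3(c). Let $\chi$ be the restriction of $\varphi$ to all the chosen types. If $\varphi$ embeds in neither word, then $\chi$ is as required.

Suppose that $\varphi\preceq Z_j$ for one $j$. By Lemma 3(b), $\varphi$ contains a copy of $U_j$. Let $\psi$ be the subepisode generated by the nodes and relations of this copy and of $\chi$. It is simple. It is outside $\mathcal A_j$ by Lemma 3(a). Since it contains $\chi$, it is outside $\mathcal A_{3-j}$ and does not embed in $Z_{3-j}$. Finally, any two of its nodes with the same type lie in $\chi$, so $\psi$ is strict if $\varphi$ is. Hence $\psi\in\mathcal L\setminus\mathcal S'$.

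It follows that $\mathcal Bd^-(\mathcal S')$ consists of the minimal simple episodes in $\mathcal L\setminus\mathcal S'$. Every embedding test needed to select them has as its target a 2-episode or an episode with three nodes, and so takes polynomial time. □

Both theories arise from data.

**Lemma 5.** *For the pairs of Theorem 3, one can construct in polynomial time event sequences $\mathbf r,\mathbf r'$ and a window width with the following properties. No window contains a type more than twice. With a frequency threshold of two windows, the frequent episodes of $\mathcal L$ are $\mathcal S$ in $\mathbf r$ and $\mathcal S'$ in $\mathbf r'$.*

**Proof:** Let $win=2|E|$. To lay out a word, give its events increasing times in an interval of $win$ time points, with the first and last events at the two ends. Separate successive intervals by $win$ empty time points. Each nonempty window then contains a contiguous part of one laid-out word, and exactly one window contains all of it.

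For $\mathbf r$, lay out every word of $\mathcal W_1\cup\mathcal W_2$ twice. Its frequent episodes are those of $\mathcal S$.

For $\mathbf r'$, also lay out $Z_1$ and $Z_2$ once each. Every member of $\mathcal S'$ is frequent. Conversely, suppose that $\varphi\in\mathcal L\setminus\mathcal S$ occurs in a window. That window meets some $Z_j$, so $U_j\preceq\varphi$ by Lemma 3(b). Thus $\varphi$ contains the first and last types of $Z_j$, and the window contains all of $Z_j$. If $\varphi$ occurs in two windows, it therefore embeds in both $Z_1$ and $Z_2$. □

## 6. The verification problem

Mannila and Toivonen (1997) verify a proposed theory by evaluating the predicate on its border. When the proposal consists only of the two halves of a border, one must also check that nothing is missing. We call this *border verification*: given consistent sets $\mathcal P$ and $\mathcal N$, decide whether they have no gap. Algorithm 1 solves it in quasi-polynomial time for injective episodes.

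**Theorem 4.** *Let $\mathcal L$ be the language of all episodes, strict episodes, 2-episodes, or strict 2-episodes, with the set of types given in the input.*

1. *Border verification is coNP-hard, even if $\mathcal P$ consists of words containing no type more than twice. For 2-episodes and strict 2-episodes it is coNP-complete.*
2. *Consider frequent episodes, with a threshold of two windows, in event sequences where no window contains a type more than twice. If either $\mathcal Bd^+$ or $\mathcal Bd^-$ can be computed in time polynomial in the input size and $|\mathcal Bd|$, then* P = NP. *If either can be computed in time quasi-polynomial in these quantities, then every problem in NP has a quasi-polynomial algorithm.*

**Proof:** Given a formula, apply Theorem 3 and Lemma 4 to compute
$$\mathcal P=\mathcal Bd^+(\mathcal S),\qquad\mathcal N=\mathcal Bd^-(\mathcal S').$$
These sets are consistent because $\mathcal S\subseteq\mathcal S'$. Their gaps are the members of $\mathcal S'\setminus\mathcal S$, which are the interpolants in $\mathcal L$. A strict interpolant belongs to all four languages. So there is no gap exactly when the formula is unsatisfiable.

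In the two languages of 2-episodes, a gap has at most $2|E|$ nodes and can be checked in polynomial time. This proves (1).

For (2), use the sequences of Lemma 5. If the formula is unsatisfiable, then $\mathcal S=\mathcal S'$. Both sequences then have the border $\mathcal P\cup\mathcal N$, which has polynomial size. If the formula is satisfiable, then $\mathcal S\neq\mathcal S'$, and consequently
$$\mathcal Bd^-(\mathcal S)\ne\mathcal N\qquad\text{and}\qquad\mathcal Bd^+(\mathcal S')\ne\mathcal P.$$

Given an algorithm for the negative border, run it on $\mathbf r$ for as long as its time bound allows for a border of size $|\mathcal P|+|\mathcal N|$. The formula is unsatisfiable exactly when the algorithm stops in that time with output $\mathcal N$. The output can be compared with $\mathcal N$ in polynomial time, since the members of $\mathcal N$ are 2-episodes or have three nodes. Given an algorithm for the positive border, do the same with $\mathbf r'$ and $\mathcal P$. □

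On these sequences the frequency of every episode can be computed in polynomial time. The lower bound therefore remains true when evaluations of the selection predicate have unit cost.

For trees there is a shorter construction.

**Theorem 5.** *Consider nonempty node-labeled trees, or nonempty connected node-labeled graphs, ordered by subgraph isomorphism, with the set of labels given in the input. Border verification is coNP-hard, even if $\mathcal P$ consists of trees containing no label more than twice. Unless* P = NP, *the minimal patterns that occur in no member of a database of such trees cannot be computed in time polynomial in the database and the entire border.*

**Proof:** Take a formula as in Section 4, with clauses numbered $1,\ldots,k$. Let $H$ be a rooted tree with distinct labels that has, for each variable $x$, a path $x_1,\ldots,x_k$ descending from the root. The node $x_k$ has two leaves, which stand for the two values of $x$.

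Construct $H_j$ from $H$ as follows. If $x$ occurs in clause $j$, delete the leaf of $x$ that satisfies the clause. Otherwise replace the path $x_j,\ldots,x_k$ by two copies attached to the same parent, and give one of the two leaves to each copy. Let the database consist of $H_1,\ldots,H_k$, and let $\mathcal S$ be the set of their connected subgraphs.

An *assignment tree* is a subtree of $H$ that contains at most one of the two value labels of each variable. It embeds in $H_j$ exactly when its values do not satisfy clause $j$. So an assignment tree outside $\mathcal S$ exists exactly when the formula is satisfiable.

Let $\varphi\in\mathcal Bd^-(\mathcal S)$ have more than three nodes. All its connected subgraphs on at most three nodes belong to $\mathcal S$. Hence its edges join labels adjacent in $H$, and no node has two neighbors carrying the label of its parent in $H$. The deepest node of a cycle would have two such neighbors. Thus $\varphi$ is a tree, rooted consistently with $H$. Also, no node has two children with value labels.

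A *fork* is a node together with two children of the same label. If $\varphi$ has no fork, it is an assignment tree. Otherwise fix a fork, with child label $x_j$. This fork occurs in $H_j$ and in no other $H_i$. Since $\varphi$ does not embed in $H_j$, it has one of the following:

- a fork that does not occur in $H_j$;
- three siblings with the same label;
- a value label that satisfies clause $j$;
- two nodes with the same value label.

Indeed, if it has none of these, then the part belonging to a variable branches only at depth $j$, only where $H_j$ does, and into at most two paths. Its value labels are distinct and present in $H_j$. This gives an embedding.

Each of the four obstacles is spanned by at most three nodes. These nodes and the two children of the fixed fork span a subtree outside $\mathcal S$. By minimality this subtree is $\varphi$, so $\varphi$ has at most five leaves.

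There are only polynomially many trees with at most five leaves that are rooted consistently with $H$. Such a tree is determined by its branching shape and the labels of its top, its branching nodes and its leaves. Subtree isomorphism can be tested in polynomial time (Matula, 1978). We can therefore compute in polynomial time $\mathcal P=\mathcal Bd^+(\mathcal S)$ and the set $\mathcal N$ of all members of $\mathcal Bd^-(\mathcal S)$ that are not assignment trees.

Every subtree of an assignment tree is an assignment tree. Hence $\mathcal N=\mathcal Bd^-(\mathcal S)$ exactly when the formula is unsatisfiable. Both claims now follow as in Theorem 4. □

## 7. Concluding remarks

The border of a theory can be found in quasi-polynomial time for partial orders and trees with distinct labels, although neither language is a powerset. Two copies of each label remove this property, unless NP has quasi-polynomial algorithms. For episodes, the difficulty arises on actual event sequences, even though the predicate is easy to evaluate and the algorithm is allowed time for the entire border.

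Three problems remain open.

1. Theorem 2 includes hypergraph dualization as the case in which only unordered episodes are interesting. For that problem, Kobayashi et al. (2026) give a quasi-polynomial lower bound conditional on the exponential time hypothesis, and a preprint (arXiv:2612.11633) gives an upper bound of $s^{O(\sqrt{\log s/\log\log s})}$. We do not obtain this smaller exponent for injective episodes.
2. Our lower bounds use an unbounded number of event types, so they do not settle the case of a fixed set of types with unbounded repetition.
3. For connected graphs we have proved only the negative result, and have not determined the complexity when all labels are distinct.
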